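\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Pm}{\mathcal{P}_\mu}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Ordo}{\mathcal{O}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\title{Step-size barriers for learned solvers\\ of strongly monotone inclusions}
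\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast the trainable primal-dual scheme of Banert, Ringh, Adler, Karlsson and \"Oktem can solve composite monotone inclusions whose primal operator is $\mu$-strongly monotone. The scheme has arbitrary memory and iteration-dependent coefficients, but its two resolvent step sizes are constant. We start it at zero, normalize the linear operator, and measure the squared distance to the primal solution.
For every positive, nonincreasing and summable sequence, we construct one infinite-dimensional problem on which the errors of each such scheme are bounded below by a positive multiple of that sequence. The known summability of the errors is therefore optimal, and no choice of parameters gives the rate $\Ordo(1/n^2)$ that is available with varying step sizes.
Next, for solutions in the unit ball, we determine the exact minimax error for every prescribed sequence of primal step sizes when all other operations are free. If $k$ primal and $k$ dual step sizes are tuned for $n$ iterations, with $k$ fixed, the minimax error is asymptotic to $\log^{(k)}(n^2)/(4\mu^2n^2)$, where $\log^{(k)}$ is the $k$-fold logarithm. Three primal and three dual variables suffice for these minimax values.
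The barrier does not extend to subdifferentials, for which suitable constant step sizes give $\Ordo(1/n^2)$.
\end{abstract}

\section{Introduction}

Optimality conditions of convex programs, saddle-point problems and variational inequalities can often be written as a composite monotone inclusion: find $(\bar x,\bar y)\in\X\times\Y$ such that
\begin{equation}\label{eq:problem}
 L\bar x\in B^{-1}\bar y\quad\text{and}\quad -L^*\bar y\in A\bar x .
\end{equation}
Here, $A$ and $B$ are maximally monotone operators on real Hilbert spaces $\X$ and $\Y$, and $L\colon\X\to\Y$ is linear. We assume throughout that $\norm L\le1$, that $A$ is $\mu$-strongly monotone for a known $\mu>0$, and that a solution exists. All methods start at zero, and the \emph{error} of a point $x$ is $\norm{x-\bar x}^2$.

Banert, Ringh, Adler, Karlsson and \"Oktem \cite{banert} proposed to learn a solver from data. Their architecture \cite[Algorithm~4.2]{banert} alternates between the resolvents of $B^{-1}$ and $A$, and mixes any number of stored vectors by matrices that may change in every iteration. The two resolvent step sizes can be chosen freely, but they do not change during a run. This is also a natural restriction when each new step size requires a matrix factorization. For a convergent subfamily, the errors are shown to be summable \cite[Theorem~3.1(d)]{banert}. The authors also ask whether training the general scheme for $n$ iterations produces the accelerated rate $\Ordo(1/n^2)$. Their question concerns objective values, and we study its counterpart for \eqref{eq:problem}.

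The main objective of this paper is to determine what memory and trained coefficients can achieve once the step sizes are restricted. We first find the exact minimax error for an arbitrary sequence $\tau_1,\dots,\tau_n$ of step sizes in the resolvent of $A$. If $\norm{\bar x}^2+\norm{\bar y}^2\le1$ and the other operations are not counted, it is $1/m_n$, where $m_0=1$ and
\begin{equation}\label{eq:recursion}
 m_j=\min\bigl\{(1+2\mu\tau_j)^2m_{j-1},\; m_{j-1}+4\mu(\mu+1/\tau_j)\bigr\}.
\end{equation}
The constructions behind this formula give the sharp asymptotics in Table~\ref{tab:rates}, in which all operations are counted. The first two rows describe the architecture of \cite{banert}.

\begin{table}[ht]
\caption{Minimax error after $n$ iterations, up to a factor $1+o(1)$, for the span methods of Section~\ref{sec:schemes} with prescribed step sizes and $\norm{\bar x}^2+\norm{\bar y}^2\le1$.}
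\label{tab:rates}
\centering
\begin{tabular}{lll}
\toprule
Step sizes & Error & Reference\\
\midrule
One pair $(\sigma,\tau)$, independent of $n$ & $1/(4\mu\min\{\sigma,\mu+1/\tau\}\,n)$ & Theorem~\ref{thm:constant}\\
One pair, tuned for $n$ & $(\log n)/(2\mu^2n^2)$ & Theorem~\ref{thm:trained}\\
$k$ pairs, tuned for $n$ ($k$ fixed) & $\log^{(k)}(n^2)/(4\mu^2n^2)$ & Theorem~\ref{thm:trained}\\
Unrestricted & $1/(4\mu^2n^2)$ & Corollary~\ref{cor:free}\\
\bottomrule
\end{tabular}
\end{table}

A worst-case problem that depends on the step sizes says little about training, since training chooses the step sizes after seeing the problem. We therefore also construct infinite-dimensional problems that are hard for all parameters at once. They show that the summability in \cite[Theorem~3.1(d)]{banert} cannot be improved anywhere in the architecture (Theorem~\ref{thm:summable}). They also show that the logarithms in Table~\ref{tab:rates} persist when the solver is trained on the very problem on which it is tested.

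The rate $\Ordo(1/n^2)$ was obtained by Chambolle and Pock \cite{cp} for strongly convex optimization and by Bo\c t, Csetnek, Heinrich and Hendrich \cite{bot} for \eqref{eq:problem}; see also \cite{bredies,dy3}. These methods change their step sizes in every iteration. For convex functions, $L=\Id$ and unrestricted step sizes, the optimal leading constant in the last row of Table~\ref{tab:rates} is, to our knowledge, due to Chari, Jang, Ryu and A\c c\i kme\c se \cite{chari}. For constant step sizes, errors of order $1/n$ are known for best or averaged iterates of particular methods \cite{dy,monteiro}.

The lower bounds in \cite{chari,ouyang,woodworth} impose no restriction on step sizes, and so cannot distinguish the rows of the table. Closest in spirit to \eqref{eq:recursion} are two exact results for a single operator. Park and Ryu \cite{park} find the optimal fixed-point residual for one nonexpansive or contractive map, and Jang, Das Gupta and Ryu \cite{jang} find the optimal objective error for one convex function with prescribed proximal step sizes. We know of no earlier lower bound showing that varying step sizes are necessary for accelerating \eqref{eq:problem}.

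Our hard operators are not subdifferentials, and this is unavoidable: in strongly convex optimization the architecture does reach $\Ordo(1/n^2)$ with suitable constant step sizes (Theorem~\ref{thm:convex}). Thus two problem classes that admit the same accelerated rate separate when the step sizes are held constant.

The paper is organized as follows. Section~\ref{sec:background} fixes the class of methods. In Section~\ref{sec:prescribed} we construct optimal solvers for prescribed step sizes, and Section~\ref{sec:learning} treats step sizes that are learned. Section~\ref{sec:convex} contains the comparison with convex optimization.

\section{Background}\label{sec:background}

\subsection{Fundamental notions}

We refer to \cite{bc} for monotone operator theory. The resolvent $J^\tau_A=(\Id+\tau A)^{-1}$ of a maximally monotone operator is single-valued and everywhere defined. Conversely, a monotone operator with an everywhere defined resolvent is maximal. If $A$ is $\mu$-strongly monotone, $p=J_A^\tau(r)$ and $p'=J_A^\tau(r')$, then
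\begin{equation}\label{eq:firm}
 \inpr{p-p'}{r-r'}\ge(1+\mu\tau)\norm{p-p'}^2,
\end{equation}
and this holds with $\mu=0$ for every monotone operator. We will also use
\begin{equation}\label{eq:moreau}
 J^\sigma_{B^{-1}}(r)=r-\sigma(\sigma\Id+B)^{-1}(r).
\end{equation}

A \emph{problem} is an instance of \eqref{eq:problem} that satisfies our standing assumptions, together with one of its solutions. The primal part $\bar x$ is unique. We call $\norm{\bar x}^2+\norm{\bar y}^2$ the \emph{size} of the problem and write $\Pm$ for the class of problems of size at most one.

The Hilbert direct sum of countably many problems with summable sizes is again a problem. Indeed, the componentwise resolvents are nonexpansive and map $\bar x-\tau L^*\bar y$ to $\bar x$ and $\bar y+\sigma L\bar x$ to $\bar y$. Hence they are defined on the whole direct sum.

\subsection{Schemes with memory}\label{sec:schemes}

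A \emph{matrix scheme} has $N$ primal and $M$ dual variables, all initially zero. For $j=1,2,\dots$, it calculates
\begin{align*}
 (y_j^1,\dots,y_j^M)^\top&=\bm A_j\diag(J^{\sigma_j}_{B^{-1}},\Id,\dots,\Id)\,\bm B_j\,(Lx^1_{j-1},y^2_{j-1},\dots,y^M_{j-1})^\top,\\
 (x_j^1,\dots,x_j^N)^\top&=\bm C_j\diag(J^{\tau_j}_{A},\Id,\dots,\Id)\,\bm D_j\,(L^*y^1_{j},x^2_{j-1},\dots,x^N_{j-1})^\top,
\end{align*}
and its output is $x_j=x_j^1$. Here and below, real matrices act on tuples of vectors by forming linear combinations. The matrices and the step sizes $\sigma_j,\tau_j>0$ are the parameters of the scheme. For constant step sizes, this is \cite[Algorithm~4.2]{banert} with resolvents in place of proximal operators.

The lower bounds hold for a larger class. A \emph{span method} starts from $\X_0=\{0\}$ and $\Y_0=\{0\}$, and in iteration $j$ it forms
\begin{align*}
 \Y_j&=\Y_{j-1}+\lin\{Lu_j,J^{\sigma_j}_{B^{-1}}(r_j)\},& u_j&\in\X_{j-1},& r_j&\in\Y_{j-1}+\lin\{Lu_j\},\\
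 \X_j&=\X_{j-1}+\lin\{L^*v_j,J^{\tau_j}_{A}(r'_j)\},& v_j&\in\Y_{j},& r'_j&\in\X_{j-1}+\lin\{L^*v_j\},
\end{align*}
and outputs some $x_j\in\X_j$. The choice of these vectors may depend on the problem in any way. We call the step sizes \emph{prescribed} if they do not depend on the problem, except through $\mu$. A span method on a direct sum induces a span method with the same step sizes on each component.

\begin{lemma}\label{lem:invariance}
Let $\X=\Y$, and let $\{0\}=U_0\subseteq\dots\subseteq U_n$ be subspaces that are invariant under $L$, $L^*$ and all resolvents of one of the operators $A$ and $B^{-1}$. Suppose that the resolvent of the other operator used in iteration $j$ maps $U_{j-1}$ into $U_j$. Then $x_n\in U_n$ for every span method. This remains true if the maps that leave the subspaces invariant are evaluated arbitrarily often.
\end{lemma}
\begin{proof}
By induction, everything calculated before the $j$th evaluation of the other resolvent lies in $U_{j-1}$, so the result of that evaluation lies in $U_j$.
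\end{proof}

\section{Optimal solvers for prescribed step sizes}\label{sec:prescribed}

The following theorem gives the exact value of $n$ evaluations of the resolvent of $A$.

\begin{theorem}\label{thm:exact}
Let $\tau_1,\dots,\tau_n>0$, and define $m_0,\dots,m_n$ by \eqref{eq:recursion}.
\begin{enumerate}[(a)]
\item There is a problem in $\Pm$ with $\X=\Y=\R^{n+1}$ on which every span method with these primal step sizes satisfies $\norm{x_n-\bar x}^2\ge1/m_n$. This holds even if $L$, $L^*$ and the resolvents of $B^{-1}$ may be evaluated arbitrarily often.
\item There is a matrix scheme with $N=M=3$, these primal step sizes and $\sigma_j=\sqrt{m_{j-1}}$ that satisfies $\norm{x_{n+1}-\bar x}^2\le1/m_n$ on all of $\Pm$. It does not use the resolvent of $A$ in iteration $n+1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:free}
The least value of $1/m_n$ over all primal step sizes is $(1+2\mu n)^{-2}$. It is attained for $\tau_j=1/(1+2\mu(j-1))$.
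\end{corollary}
\begin{proof}
Both terms in \eqref{eq:recursion} increase with $m_{j-1}$. The first increases with $\tau_j$ and the second decreases. At $\tau_j=m_{j-1}^{-1/2}$ both equal $(\sqrt{m_{j-1}}+2\mu)^2$.
\end{proof}

When both step sizes are constant, either of them can be the bottleneck.

\begin{theorem}\label{thm:constant}
Fix $\sigma,\tau>0$. The infimum, over span methods with these constant step sizes, of the worst-case error on $\Pm$ after $n$ iterations is
\[
 \frac{1+o(1)}{4\mu\min\{\sigma,\mu+1/\tau\}\,n}\qquad\text{as }n\to\infty.
\]
The same holds for the infimum over matrix schemes with $N=M=3$.
\end{theorem}

We construct the solvers in Section~\ref{sec:family} and the hard problems in Section~\ref{sec:chain}. The two theorems are proved in Section~\ref{sec:proofs}.

\subsection{A family of solvers}\label{sec:family}

The solvers maintain a quadratic bound on the distance to the solution and improve it after each resolvent evaluation. We equip $\Z=\X\times\Y$ with the seminorm given by
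\begin{equation}\label{eq:seminorm}
 |(u,v)|^2=\norm u^2+2\inpr{Lu}{v}+\norm v^2\ge\norm{u+L^*v}^2 .
\end{equation}
This is the device by which O'Connor and Vandenberghe \cite{ov} identify the primal-dual hybrid gradient method with Douglas--Rachford splitting. Define
\begin{align*}
 T_B^\sigma(u,v)&=\bigl(u,\;v-2J^\sigma_{B^{-1}}(Lu+v)\bigr),\\
 T_A^\tau(u,v)&=\bigl(2(1+\mu\tau)J_A^\tau(u+L^*v)-u,\;-v\bigr).
\end{align*}

\begin{lemma}\label{lem:reflections}
Both maps are nonexpansive with respect to $|\cdot|$, and
\[
 T_B^\sigma(\sigma\bar x,\bar y)=(\sigma\bar x,-\bar y),\qquad
 T_A^\tau(\bar x,-\tau\bar y)=\bigl((1+2\mu\tau)\bar x,\tau\bar y\bigr).
\]
\end{lemma}
\begin{proof}
Let $(u,v)$ be the difference of two arguments, and let $q$ and $p$ be the differences of the corresponding resolvent values. With $\kappa=1+\mu\tau$,
\begin{align*}
 |(u,v-2q)|^2&=|(u,v)|^2-4\bigl(\inpr{q}{Lu+v}-\norm q^2\bigr),\\
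 |(2\kappa p-u,-v)|^2&=|(u,v)|^2-4\kappa\bigl(\inpr{p}{u+L^*v}-\kappa\norm p^2\bigr).
\end{align*}
The brackets are nonnegative by \eqref{eq:firm}. The two identities follow from $J^\sigma_{B^{-1}}(\bar y+\sigma L\bar x)=\bar y$ and $J^\tau_A(\bar x-\tau L^*\bar y)=\bar x$.
\end{proof}

The state of the solver is a pair $z=(z^1,z^2)\in\Z^2$, which approximates $\bar z=((\bar x,0),(0,\bar y))$. For a positive semidefinite $2\times2$ matrix $Q$, let $|z|_Q^2=\sum_{i,l}Q_{il}\inpr{z^i}{z^l}_\Z$, where the bilinear form is that of \eqref{eq:seminorm}. The Moore--Penrose inverse is denoted by $\dagger$.

\begin{lemma}\label{lem:update}
Let $a,a'\in\R^2$ and $\theta\ge0$, and assume that $P=Q-\theta aa^\top\succeq0$. Let $T\colon\Z\to\Z$ be nonexpansive with $T(a^\top\bar z)=a'^\top\bar z$. Set $Q'=P+\theta a'a'^\top$ and
\begin{equation}\label{eq:update}
 z'=(Q')^\dagger\bigl(Pz+\theta a'\,T(a^\top z)\bigr).
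\end{equation}
Then $|z'-\bar z|_{Q'}\le|z-\bar z|_Q$.
\end{lemma}
\begin{proof}
Let $H$ be the $3\times2$ matrix obtained by appending the row $\sqrt\theta\,a'^\top$ to $P^{1/2}$, and let $w=(P^{1/2}z,\sqrt\theta\,T(a^\top z))\in\Z^3$. Then $H^\top H=Q'$ and $z'=H^\dagger w$, so $H(z'-\bar z)=HH^\dagger(w-H\bar z)$. Since $HH^\dagger$ is an orthogonal projection, we obtain, in the product seminorm of $\Z^3$,
\[
 |z'-\bar z|^2_{Q'}\le|w-H\bar z|^2=|z-\bar z|_P^2+\theta\,|T(a^\top z)-T(a^\top\bar z)|^2\le|z-\bar z|^2_Q.\qedhere
\]
\end{proof}

We apply the lemma to the matrices $Q(m,c)=\begin{bmatrix}m&c\\c&1\end{bmatrix}$.

\begin{algorithm}\label{alg:main}
Choose step sizes $\sigma_j,\tau_j>0$ and weights $b_j\ge0$ for $j=1,\dots,n$, with $b_n=0$. Let $m_0=1$, $c_0=0$ and
\begin{equation}\label{eq:weights}
 m_j=m_{j-1}+4\mu(1+\mu\tau_j)b_j,\qquad c_j=(1+2\mu\tau_j)b_j,\qquad\theta_j=\frac{c_{j-1}+b_j}{2\sigma_j}.
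\end{equation}
Start from $z=0$. In iteration $j$, apply the update \eqref{eq:update} twice, with the data
\[
\begin{array}{l|ccccc}
 &Q&\theta&a^\top&a'^\top&T\\\hline
 \text{dual step}&Q(m_{j-1},c_{j-1})&\theta_j&(\sigma_j,1)&(\sigma_j,-1)&T_B^{\sigma_j}\\
 \text{primal step}&Q(m_{j-1},-b_j)&b_j/\tau_j&(1,-\tau_j)&(1+2\mu\tau_j,\tau_j)&T_A^{\tau_j}
\end{array}
\]
Finally, output $x_n=u+L^*v$, where $z^1=(u,v)$.
\end{algorithm}

We call the weights \emph{admissible} if, for all $j$,
\begin{subequations}
\begin{align}
 Q(m_{j-1},c_{j-1})&\succeq\theta_j(\sigma_j,1)^\top(\sigma_j,1),\label{eq:adm_dual}\\
 b_j&\le\min\{\tau_jm_{j-1},1/\tau_j\}.\label{eq:adm_primal}
\end{align}
\end{subequations}

\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg:main} is a matrix scheme with $N=M=3$. For admissible weights, it satisfies $\norm{x_n-\bar x}^2\le1/m_n$ on $\Pm$, with $m_n$ from \eqref{eq:weights}. Moreover, \eqref{eq:adm_dual} holds whenever
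\begin{equation}\label{eq:sufficient}
 \max\{c_{j-1},b_j\}\le\min\{\sigma_j,m_{j-1}/\sigma_j\}.
\end{equation}
\end{proposition}
\begin{proof}
Write $z^i=(u^i,v^i)$. The dual step applies $L$ to one combination of $u^1,u^2$ and evaluates one resolvent, with value $q$. It replaces the $u^i$ by combinations of $u^1,u^2$, and the $v^i$ by combinations of $v^1,v^2,q$. The primal step does the same with the roles of the two spaces exchanged. We may therefore store $u^1,u^2$ in $x^2,x^3$ and $v^1,v^2$ in $y^2,y^3$, while $x^1$ and $y^1$ hold the next arguments of $L$ and $L^*$. Since $b_n=0$, the last primal step requires no evaluation, and the last application of $L^*$ is available for the output.

A direct calculation gives $Q'=Q(m_{j-1},-b_j)$ in the dual step and $Q'=Q(m_j,c_j)$ in the primal step. In the latter, $P=\diag(m_{j-1}-b_j/\tau_j,\,1-b_j\tau_j)$. Admissibility thus says that $P\succeq0$ in both steps, and Lemma~\ref{lem:reflections} provides the remaining hypotheses of Lemma~\ref{lem:update}. By \eqref{eq:seminorm} and $c_n=0$,
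\[
 m_n\norm{x_n-\bar x}^2\le m_n|z^1-\bar z^1|^2\le|z-\bar z|^2_{Q(m_n,0)}\le|\bar z|^2_{Q(1,0)}=\norm{\bar x}^2+\norm{\bar y}^2 .
\]

For the last claim, let $d=(c_{j-1}+b_j)/2$ and $e=(c_{j-1}-b_j)/2$, so that $d+|e|=\max\{c_{j-1},b_j\}$. The difference of the two sides of \eqref{eq:adm_dual} has off-diagonal entries $e$. By \eqref{eq:sufficient}, its diagonal entries satisfy $m_{j-1}-d\sigma_j\ge|e|\sigma_j$ and $1-d/\sigma_j\ge|e|/\sigma_j$. Hence it is positive semidefinite.
\end{proof}

\subsection{Worst-case problems}\label{sec:chain}

As in the classical lower bounds \cite{nemirovsky}, we use an operator that reveals one coordinate per evaluation. Here it is adapted to the step sizes.

Let $\omega_1,\dots,\omega_n>0$, $I\subseteq\{1,\dots,n\}$ and $\alpha_0>0$. Set $\omega_{n+1}=\mu$ and $g_j=\sqrt{\omega_j}$. On $\R^{n+1}$, with $U_j=\lin\{e_1,\dots,e_j\}$, define
\[
 Kx=Sx-\alpha_0g,\qquad S_{il}=\sign(i-l)\,g_ig_l .
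\]
Since $S$ is skew, $K$ is maximally monotone. For $j=1,\dots,n+1$, let
\[
 \alpha_j=\begin{cases}\alpha_{j-1},&j\in I,\\[1mm] \dfrac{\mu-\omega_j}{\mu+\omega_j}\,\alpha_{j-1},&j\notin I,\end{cases}
 \qquad \bar x_j=\frac{\alpha_{j-1}-\alpha_j}{g_j},\qquad
 w_j=\begin{cases}2g_j\alpha_j,&j\in I,\\0,&j\notin I.\end{cases}
\]
Note that $\alpha_{n+1}=0$ and that $\bar x_j=0$ for $j\in I$.

\begin{lemma}\label{lem:chain}
With these definitions,
\begin{enumerate}[(a)]
\item $(\omega_j\Id+K)^{-1}$ maps $U_{j-1}$ into $U_j$ for $j=1,\dots,n$, and
\item $\mu\bar x+K\bar x=-w$, $\ \norm{\bar x}^2=\alpha_0^2/\mu$ and $\bar x_{n+1}^2=\alpha_n^2/\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $r\in U_{j-1}$. The leading $j\times j$ block of $\omega_j\Id+S$ is invertible, so some $p\in U_j$ solves the first $j$ equations of $(\omega_j\Id+S)p=r+\alpha_0g$. For every $l\ge j$, the $l$th equation reads $g_l\sum_{i\le j}g_ip_i=\alpha_0g_l$. It holds for $l=j$, hence for all $l\ge j$. This proves (a).

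For (b), telescoping gives $(S\bar x)_j=g_j(\alpha_0-\alpha_{j-1}-\alpha_j)$. Therefore
\[
 (\mu\bar x+K\bar x)_j=\frac{(\mu-\omega_j)\alpha_{j-1}-(\mu+\omega_j)\alpha_j}{g_j}=-w_j .
\]
For $j\notin I$ we have $\mu(\alpha_{j-1}-\alpha_j)=\omega_j(\alpha_{j-1}+\alpha_j)$, and thus $\mu\bar x_j^2=\alpha_{j-1}^2-\alpha_j^2$. The last identity is trivial for $j\in I$, and the remaining assertions follow from it.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:constant}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For (a), take $\omega_j=\mu+1/\tau_j$, and let $I$ consist of the indices $j$ with $m_j=m_{j-1}+4\mu\omega_j$. Let $A=\mu\Id+K$ and $B^{-1}=0$, and let $L$ be the projection onto the coordinates in $I$. By Lemma~\ref{lem:chain}(b), $(\bar x,w)$ solves \eqref{eq:problem}. We claim that
\[
 m_j\alpha_j^2=m_{j-1}\alpha_{j-1}^2+\mu w_j^2,\qquad j=1,\dots,n .
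\]
For $j\in I$, this follows from $w_j^2=4\omega_j\alpha_j^2$. For $j\notin I$, it follows from $(\omega_j+\mu)/(\omega_j-\mu)=1+2\mu\tau_j$. Summing over $j$ yields $m_n\bar x_{n+1}^2=\norm{\bar x}^2+\norm w^2$, and we choose $\alpha_0$ so that this number is one. Since $J_A^{\tau_j}(r)=(\omega_j\Id+K)^{-1}(r/\tau_j)$ and $J^\sigma_{B^{-1}}=\Id$, Lemmas~\ref{lem:invariance} and~\ref{lem:chain}(a) show that the output lies in $U_n$. Its error is therefore at least $\bar x_{n+1}^2=1/m_n$.

For (b), run Algorithm~\ref{alg:main} for $n+1$ iterations with $b_j=\min\{\tau_jm_{j-1},1/\tau_j\}$ for $j\le n$. Then \eqref{eq:weights} agrees with \eqref{eq:recursion}. The minimum of two numbers is at most their geometric mean, so $b_j\le\sqrt{m_{j-1}}$. Inductively, $Q(m_{j-1},c_{j-1})\succeq0$, since it is either $Q(1,0)$ or the matrix $Q'$ of an admissible step. Hence also $c_{j-1}\le\sqrt{m_{j-1}}$. Thus \eqref{eq:sufficient} holds for $\sigma_j=\sqrt{m_{j-1}}$, and Proposition~\ref{prop:upper} applies.
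\end{proof}

\begin{remark}
In dimension $4n+4$, the bound in (a) extends to every deterministic algorithm that knows $L$ and $B$ and accesses $A$ only through the $n$ resolvent evaluations. We use the resisting oracle of \cite{nemirovsky}. Let $L$ be the projection of $\R^{2n+2}\times\R^{2n+2}$ onto its second factor. Choose $e_j$ after the $j$th argument has been submitted, and $e_{n+1}$ after the output. Take it to be a unit vector orthogonal to the earlier $e_i$ and to all points submitted so far, in the second factor if $j\in I$ and in the first otherwise. Extend $S$ by zero on the orthogonal complement of these vectors. By the proof of Lemma~\ref{lem:chain}(a), the $j$th answer does not depend on $e_{j+1},\dots,e_{n+1}$, so the construction is consistent. The output is orthogonal to $e_{n+1}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:constant}]
Theorem~\ref{thm:exact}(a) gives the lower bound $1/(1+4\mu(\mu+1/\tau)n)$. For a bound in terms of $\sigma$, take $\omega_1=\dots=\omega_n=\sigma$ and $I=\{1,\dots,n\}$. Let $L=\Id$ and $B=K$, and let $A$ be $\mu\Id$ plus the normal cone operator of $\lin\{e_{n+1}\}$. By Lemma~\ref{lem:chain}(b), $(\bar x,-\mu\bar x-w)$ is a solution of size $(1+\mu^2+4\mu\sigma n)\norm{\bar x}^2$, which we normalize to one. The resolvents of $A$ vanish on $U_n$, so \eqref{eq:moreau} and Lemmas~\ref{lem:invariance} and~\ref{lem:chain}(a) give $x_n\in U_n$. Since $\bar x\perp U_n$, the error is at least $1/(1+\mu^2+4\mu\sigma n)$.

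For the upper bound, fix $0<\omega<\min\{\sigma,\mu+1/\tau\}$ and let $b=\omega/(1+\mu\tau)<1/\tau$. If $b_{j-1},b_j\in\{0,b\}$, then $\theta_j\le\omega/\sigma<1$. In this case \eqref{eq:adm_dual} and \eqref{eq:adm_primal} hold as soon as $m_{j-1}$ exceeds a threshold independent of $n$. The threshold is reached in a fixed number of iterations with the weight $\min\{\tau,1/\tau,\sigma,1/\sigma\}/(1+2\mu\tau)$, which is admissible by \eqref{eq:sufficient}. We then use one zero weight, continue with the weight $b$, and end with $b_n=0$. This gives $m_n\ge4\mu\omega n-\Ordo(1)$. It remains to let $\omega$ increase to $\min\{\sigma,\mu+1/\tau\}$.
\end{proof}

\section{Learning the step sizes}\label{sec:learning}

We now fix the problem first and allow all parameters to depend on it. This covers every training procedure, including one whose training set consists of the test problem.

\subsection{Summability cannot be improved}

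\begin{theorem}\label{thm:summable}
Let $(\varepsilon_n)_{n\ge1}$ be positive, nonincreasing and summable. There is a problem on an infinite-dimensional space, with $L=\Id$, on which every span method satisfies
\[
 \norm{x_n-\bar x}^2\ge\varepsilon_n\exp\Biggl(-4\mu\min\biggl\{\frac1n\sum_{j=1}^n\sigma_j,\ \mu+\frac1n\sum_{j=1}^n\frac1{\tau_j}\biggr\}\Biggr)
\]
for all $n\ge1$. In particular, $\inf_n\norm{x_n-\bar x}^2/\varepsilon_n>0$ if either of the two step sizes is constant.
\end{theorem}

For example, there is one problem on which every scheme in the architecture of \cite{banert} has errors at least a positive multiple of $1/(n\log^2(n+1))$. On the same problem, the method of \cite{bot} has errors $\Ordo(1/n^2)$. The summability hypothesis is sharp: by \cite[Theorem~3.1(d)]{banert}, there are schemes with constant step sizes whose errors are summable on every problem.

The problem is assembled from damped transport equations with a rotation of frequency $t$.

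\begin{lemma}\label{lem:transport}
For $t>0$ and $\rho\ge0$ there is a problem $\mathcal T(t,\rho)$ with $L=\Id$ and size at most $2(1+\mu^2+t^2)\rho$ on which every span method satisfies
\begin{equation}\label{eq:transport}
 \norm{x_n-\bar x}^2\ge\rho\exp\Biggl(-\sum_{j=1}^n\frac{4\mu\omega_j}{(\omega_j-\mu)^2+t^2}\Biggr)\qquad\text{for all }n,
\end{equation}
both for the sequence $\omega_j=\mu+1/\tau_j$ and for the sequence $\omega_j=\sigma_j$.
\end{lemma}
\begin{proof}
Regard $\mathcal H=L^2((0,\infty);\mathbb C)$ as a real Hilbert space, and let
\[
 Kx=x'+\mathrm itx\quad\text{for }x\in H^1((0,\infty);\mathbb C)\text{ with }x(0)=\sqrt{2\mu\rho}.
\]
Differences of such functions vanish at zero, so integration by parts shows that $K$ is monotone. For $\omega>0$, $\zeta=\omega+\mathrm it$ and $r\in\mathcal H$, the equation $\omega x+Kx=r$ has the solution
\[
 x(s)=\sqrt{2\mu\rho}\,e^{-\zeta s}+\int_0^se^{-\zeta(s-s')}r(s')\,\mathrm ds',
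\]
which lies in $H^1$. Hence $K$ is maximally monotone. Let $\mathcal T(t,\rho)$ be the direct sum of the two problems
\[
 (A,B)=(\mu\Id+K,\,-\mathrm it\,\Id)\qquad\text{and}\qquad(A,B)=((\mu-\mathrm it)\Id,\,K),
\]
both with $L=\Id$. In each of them $\bar x(s)=\sqrt{2\mu\rho}\,e^{-\mu s}$, so $\norm{\bar x}^2=\rho$. The dual solutions are $-\mathrm it\bar x$ and $-(\mu-\mathrm it)\bar x$, which gives the bound on the size.

Take $\omega_j=\mu+1/\tau_j$ in the first problem and $\omega_j=\sigma_j$ in the second, and put $\zeta_j=\omega_j+\mathrm it$. Let $U_j\subseteq\mathcal H$ be the kernel of the differential operator $\prod_{l\le j}(\mathrm d/\mathrm ds+\zeta_l)$. Then $(\omega_j\Id+K)^{-1}$ maps $U_{j-1}$ into $U_j$. The resolvents of the operator that does not involve $K$ are complex multiples of the identity. By \eqref{eq:moreau} and Lemma~\ref{lem:invariance}, $x_n\in U_n$.

It remains to estimate the distance from $\bar x$ to $U_n$. This is the classical Blaschke product estimate (see \cite{nikolski}), and we include its proof. For $\operatorname{Re}\zeta>0$, let
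\[
 (W_\zeta x)(s)=x(s)-2\operatorname{Re}\zeta\int_0^\infty e^{-\bar\zeta s'}x(s+s')\,\mathrm ds'.
\]
On $L^2(\R;\mathbb C)$, this is the Fourier multiplier $-(\zeta+\mathrm i\xi)/(\bar\zeta-\mathrm i\xi)$, which has modulus one. Extension by zero therefore shows that $\norm{W_\zeta}\le1$ on $\mathcal H$. The product $W=W_{\zeta_1}\cdots W_{\zeta_n}$ satisfies
\[
 We^{-\eta s}=\prod_{j=1}^n\frac{\eta-\zeta_j}{\eta+\bar\zeta_j}\;e^{-\eta s}\qquad\text{for }\operatorname{Re}\eta>0 .
\]
Differentiation in $\eta$ shows that $W$ annihilates $s^le^{-\zeta s}$ whenever $\zeta$ occurs more than $l$ times among the $\zeta_j$. These functions span $U_n$ over $\mathbb C$. Consequently,
\[
 \norm{x_n-\bar x}^2\ge\norm{W\bar x}^2=\rho\prod_{j=1}^n\biggl(1+\frac{4\mu\omega_j}{(\omega_j-\mu)^2+t^2}\biggr)^{-1},
\]
which implies \eqref{eq:transport}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:summable}]
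Take the direct sum of the problems $\mathcal T(\sqrt l,\varepsilon_l-\varepsilon_{l+1})$ for $l\ge1$. Their sizes are summable because $\sum_ll(\varepsilon_l-\varepsilon_{l+1})=\sum_l\varepsilon_l$. For $l\ge n$, the sum in \eqref{eq:transport} is at most $\frac{4\mu}n\sum_{j\le n}\omega_j$. Adding the errors of these components and using $\sum_{l\ge n}(\varepsilon_l-\varepsilon_{l+1})=\varepsilon_n$ proves the claim.
\end{proof}

\subsection{Training for a fixed number of iterations}

If the number $n$ of iterations is known during training, the step sizes may depend on it. To measure how much this helps, we allow $k$ different step sizes for each resolvent. The architecture of \cite{banert} is the case $k=1$. Let
\[
 \lambda_0=n^2,\qquad\lambda_i=\max\{1,\log\lambda_{i-1}\}\quad\text{for }i\ge1 .
\]
Let $E(n,k)$ be the infimum of the worst-case error on $\Pm$ after $n$ iterations, taken over span methods with prescribed step sizes such that each of $(\sigma_j)_{j\le n}$ and $(\tau_j)_{j\le n}$ takes at most $k$ values.

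\begin{theorem}\label{thm:trained}
There are constants $c_\mu,C_\mu>0$ such that the following holds.
\begin{enumerate}[(a)]
\item For fixed $k\ge1$ and $n\to\infty$, we have $E(n,k)=(1+o(1))\,\lambda_k/(4\mu^2n^2)$.
\item For all $n,k\ge1$, we have $E(n,k)\le C_\mu\lambda_k/n^2$.
\item For all $n,k\ge1$, there is an infinite-dimensional problem in $\Pm$ on which $\norm{x_n-\bar x}^2\ge c_\mu\lambda_k/n^2$ for every span method that uses at most $k$ primal step sizes or at most $k$ dual step sizes. These step sizes may depend on the problem.
\end{enumerate}
The upper bounds in (a) and (b) are achieved by matrix schemes with $N=M=3$.
\end{theorem}

Thus training with one pair of step sizes misses the accelerated rate by a factor of order $\log n$. The error $\Ordo(1/n^2)$ is possible exactly when $\lambda_k$ stays bounded. This means $k\ge\log^*n-\Ordo(1)$, where $\log^*n$ is the number of logarithms needed to bring $n$ down to at most one.

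\subsubsection{Proof of Theorem~\ref{thm:trained}}

For the upper bounds, we divide Algorithm~\ref{alg:main} into stages with constant step sizes. Within a stage, $m_j$ grows geometrically while it is below $\sigma^2$, and linearly afterwards.

\begin{lemma}\label{lem:stage}
Suppose that Algorithm~\ref{alg:main} has reached $(m_j,c_j)=(m,0)$. Let $\ell\ge1$ be an integer and $\Lambda\ge\max\{1,\log(4\mu^2\ell^2/m)\}$. Then $\ell$ further iterations with $\sigma=1/\tau=2\mu\ell/\Lambda$ and suitable admissible weights reach $(m',0)$, where
\[
 m'\ge\Bigl(1-\frac{6\Lambda}{\ell}\Bigr)\frac{4\mu^2\ell^2}{\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $h=2\mu\tau=\Lambda/\ell$. We may assume $h\le1/6$, since otherwise zero weights suffice. Use $b_j=\min\{\sigma,m_{j-1}/\sigma\}/(1+h)$ in the first $\ell-1$ iterations, and zero in the last. These weights satisfy \eqref{eq:adm_primal} and \eqref{eq:sufficient} because $m_j$ is nondecreasing. The ratio $r_j=m_j/\sigma^2$ is initially at least $e^{-\Lambda}$, and in the first $\ell-1$ iterations
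\[
 r_j\ge r_{j-1}+\gamma\min\{1,r_{j-1}\},\qquad\gamma=\frac{2h}{1+h}.
\]
Let $\varphi(r)=1+\log r$ for $r\le1$ and $\varphi(r)=r$ for $r\ge1$. Since $\varphi'(r)=\max\{1,1/r\}$, each of these iterations increases $\varphi(r_j)$ by at least $\log(1+\gamma)\ge\gamma/(1+\gamma)\ge2h(1-3h)$. Using $r\ge\varphi(r)$, we get
\[
 m'/\sigma^2\ge1-\Lambda+2h(1-3h)(\ell-1)\ge\Lambda(1-6h).\qedhere
\]
\end{proof}

We will repeatedly use that $(\lambda_i)_i$ is nonincreasing and that
\begin{equation}\label{eq:doubling}
 \lambda_{i-1}=e^{\lambda_i}\ge2\lambda_i\qquad\text{whenever }\lambda_i>1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:trained}(a)]
For the upper bound, fix $0<\delta<1/k$. Use $k$ stages, of lengths $\ell_i=\lfloor\delta n\rfloor$ for $i<k$ and $\ell_k=n-(k-1)\lfloor\delta n\rfloor$. Suppose that before stage $i$ the value of $m$ is at least a constant multiple of $n^2/\lambda_{i-1}$, as is true for $i=1$. Then Lemma~\ref{lem:stage} applies with $\Lambda=\lambda_i+\Ordo(1)$ and gives $m'\ge(1-o(1))4\mu^2\ell_i^2/\lambda_i$. The upper bound follows by induction, Proposition~\ref{prop:upper}, and letting $\delta\to0$.

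For the lower bound, let $m_j$ be given by \eqref{eq:recursion} and put $\nu=4\mu n$. By Theorem~\ref{thm:exact}(a), it suffices to show that $m_n\le(1+o(1))\nu^2/(4\lambda_k)$, uniformly in the step sizes. We may thus assume $m_n\ge\nu^2/(4\lambda_k)$. Choose $0<s_1<\dots<s_k$ such that every $1/\tau_j$ is one of these numbers. In an iteration with $1/\tau_j=s$ we have both a multiplicative and an additive bound,
\[
 m_j\le e^{4\mu/s}m_{j-1}\qquad\text{and}\qquad m_j\le m_{j-1}+4\mu(\mu+s).
\]
Moving an addition ahead of a multiplication can only increase the resulting estimate. Let $P_0=1$ and $P_i=1+\nu(\mu+s_i)$. Using the additive bound for $s_1,\dots,s_{i-1}$ and the multiplicative bound otherwise, we obtain
\begin{equation}\label{eq:split}
 m_n\le P_{i-1}e^{\nu/s_i},\qquad i=1,\dots,k .
\end{equation}
We claim that $P_i=\Ordo(n^2/\lambda_i)$ for $0\le i<k$. This is clear for $i=0$. If it holds for $i-1$, then \eqref{eq:split} gives $\nu/s_i\ge\lambda_i-\log\lambda_k-\Ordo(1)\ge\lambda_i/2$ for large $n$. Hence $P_i\le1+\mu\nu+2\nu^2/\lambda_i=\Ordo(n^2/\lambda_i)$.

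Now fix $0<\delta<1$ and let $\ell=\lfloor(1-\delta)s_k\lambda_k/(4\mu)\rfloor$. Use the multiplicative bound at the first $\ell$ occurrences of $s_k$, or at all of them if there are fewer, and the additive bound everywhere else. The remaining occurrences of $s_k$ come after the last multiplication, so
\begin{align*}
 m_n&\le P_{k-1}e^{(1-\delta)\lambda_k}+4\mu(\mu+s_k)\max\{n-\ell,0\}\\
 &\le\Ordo(n^2e^{-\delta\lambda_k})+\mu\nu+\max_{s\ge0}\,s\bigl(\nu+4\mu-(1-\delta)s\lambda_k\bigr)\\
 &=o(n^2/\lambda_k)+\frac{(\nu+4\mu)^2}{4(1-\delta)\lambda_k}.
\end{align*}
Letting $n\to\infty$ and then $\delta\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trained}(b)]
For $n$ below any bound depending only on $\mu$, the output zero suffices. So let $n$ be large. We may assume $\lambda_{k-1}>1$, since otherwise $k$ can be decreased without changing $\lambda_k$. Then \eqref{eq:doubling} gives $2^k\le4\lambda_1=8\log n$.

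Fix $\kappa\ge1$ with $\kappa\ge1+\log(8\kappa)$ and $\kappa\ge1+\log(4\mu^2)$. Use $k$ stages with
\[
 \ell_i=2^{i-1}\lfloor n/2^k\rfloor,\qquad\Lambda_i=\kappa\lambda_i,
\]
followed by zero weights. For large $n$ we have $\ell_i\ge12\Lambda_i$ for all $i$, and $\ell_k\ge n/4$. Lemma~\ref{lem:stage} applies to the first stage because $\log(4\mu^2n^2)\le\kappa\lambda_1$. If it applies to stage $i$, that stage ends with $m\ge2\mu^2\ell_i^2/\Lambda_i$. Then
\[
 \log(4\mu^2\ell_{i+1}^2/m)\le\log(8\kappa\lambda_i)\le\kappa\lambda_{i+1},
\]
so it applies to stage $i+1$ as well. In the end, $m_n\ge\mu^2n^2/(8\kappa\lambda_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trained}(c)]
Take the direct sum of $\mathcal T(t_i,\rho_i)$ for $i=0,\dots,k$, where
\[
 t_i^2=\mu^2+\frac{n^2}{\lambda_i},\qquad\rho_i=\frac{2^{i-k-3}\lambda_i}{(1+\mu^2)n^2}.
\]
Since $\lambda_i\le n^2$, its size is at most $\sum_i2^{i-k-1}<1$. Among the two sequences $(\omega_j)$ in Lemma~\ref{lem:transport}, choose one that takes at most $k$ values, and put $\eta_j=16\mu n/\omega_j$. From $(\omega-\mu)^2+\mu^2\ge\omega^2/2$ we get
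\begin{equation}\label{eq:term}
 \frac{4\mu\omega_j}{(\omega_j-\mu)^2+t_i^2}\le\frac{8\mu\omega_j}{\omega_j^2+n^2/\lambda_i}\le\frac1n\min\Bigl\{\frac{\eta_j}2,\frac{128\mu^2\lambda_i}{\eta_j}\Bigr\}.
\end{equation}
At least one of the $k+1$ disjoint, possibly empty, intervals
\[
 (1,\lambda_k],\ (\lambda_k,\lambda_{k-1}],\ \dots,\ (\lambda_1,\lambda_0]
\]
contains no $\eta_j$. If the first one has this property, then \eqref{eq:transport} and \eqref{eq:term} bound the error in component $k$ from below by $\rho_ke^{-1/2-128\mu^2}$. Otherwise $\lambda_k>1$, and some $(\lambda_{i+1},\lambda_i]$ with $i<k$ contains no $\eta_j$. The error in component $i$ is then at least $\rho_ie^{-\lambda_{i+1}/2-128\mu^2}$, and \eqref{eq:doubling} gives
\[
 \lambda_ie^{-\lambda_{i+1}/2}=e^{\lambda_{i+1}/2}\ge\lambda_{i+1}\ge2^{k-i-1}\lambda_k .
\]
In both cases the assertion holds with $c_\mu=e^{-128\mu^2}/(16(1+\mu^2))$.
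\end{proof}

\section{Comparison with convex optimization}\label{sec:convex}

Let now $A=\partial F$ and $B=\partial G$, where $F$ and $G$ are proper, convex and lower semicontinuous and $F$ is $\mu$-strongly convex. Define
\[
 \Lag(x;y)=F(x)+\inpr{Lx}{y}-G^*(y),\qquad\bar\Lag=\Lag(\bar x;\bar y),\qquad D(y)=\inf_x\Lag(x;y).
\]
The following method is the fast dual proximal gradient method of Beck and Teboulle \cite{bt}, with its exact primal minimization replaced by one proximal step.

\begin{algorithm}\label{alg:convex}
Choose $\sigma,\tau>0$, and let $p_0=0$ and $q_{-1}=q_0=0$. For $n=1,2,\dots$, calculate
\begin{align*}
 w_n&=q_{n-1}+\tfrac{n-2}{n+1}(q_{n-1}-q_{n-2}),\\
 p_n&=\Prox^\tau_F(p_{n-1}-\tau L^*w_n),\\
 q_n&=\Prox^\sigma_{G^*}(w_n+\sigma Lp_n),
\end{align*}
where $\Prox_F^\tau=J^\tau_{\partial F}$.
\end{algorithm}

This is a matrix scheme with $N=2$, $M=3$ and constant step sizes, whose $n$th iteration produces $q_{n-1}$, $w_n$ and $p_n$.

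\begin{theorem}\label{thm:convex}
If $\sigma+4/\tau\le\mu$, then Algorithm~\ref{alg:convex} satisfies, for all $n\ge1$,
\[
 \max\Bigl\{\frac3{2\tau}\norm{p_n-\bar x}^2,\ \bar\Lag-D(q_n)\Bigr\}\le\frac4{(n+1)^2}\biggl(\frac{\norm{\bar x}^2}\tau+\frac{\norm{\bar y}^2}{2\sigma}\biggr).
\]
\end{theorem}
\begin{proof}
Let $d_n=p_n-p_{n-1}$, $\psi_n(y)=\bar\Lag-\Lag(p_n;y)$ and
\[
 \Phi_n=\psi_n(q_n)+\frac{\norm{q_n-w_n}^2}{2\sigma}+\frac{\norm{d_n}^2}{2\tau}.
\]
The vector $L^*(q_n-w_n)-d_n/\tau$ is a subgradient of the $\mu$-strongly convex function $\Lag(\cdot\,;q_n)$ at $p_n$. Young's inequality and $\mu-\sigma-1/\tau\ge3/\tau$ therefore give
\begin{equation}\label{eq:model}
 \bar\Lag-\Lag(x;q_n)\le\Phi_n-\frac3{2\tau}\norm{x-p_n}^2\qquad\text{for all }x\in\X .
\end{equation}
Taking the supremum over $x$ gives $\bar\Lag-D(q_n)\le\Phi_n$. Taking $x=\bar x$ gives $\frac3{2\tau}\norm{p_n-\bar x}^2\le\Phi_n$. It thus suffices to bound $\Phi_n$.

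Let $t_n=(n+1)/2$, $v_n=q_{n-1}+t_n(q_n-q_{n-1})$ and $V_n=t_n^2\Phi_n+\norm{v_n-\bar y}^2/(2\sigma)$. Since $q_n$ minimizes $\psi_n+\norm{\cdot-w_n}^2/(2\sigma)$,
\[
 \Phi_n-\frac{\norm{d_n}^2}{2\tau}+\frac{\norm{y-q_n}^2}{2\sigma}\le\psi_n(y)+\frac{\norm{y-w_n}^2}{2\sigma}\qquad\text{for all }y\in\Y .
\]
For $y=(1-1/t_n)q_{n-1}+\bar y/t_n$ we have $t_n(q_n-y)=v_n-\bar y$ and $t_n(w_n-y)=v_{n-1}-\bar y$. By the convexity of $\psi_n$,
\[
 V_n\le\frac{t_n^2\norm{d_n}^2}{2\tau}+(t_n^2-t_n)\psi_n(q_{n-1})+t_n\psi_n(\bar y)+\frac{\norm{v_{n-1}-\bar y}^2}{2\sigma},
\]
where the second term is absent for $n=1$. Strong convexity gives $\psi_n(\bar y)\le-\frac\mu2\norm{p_n-\bar x}^2$. Together with $\norm{d_1}^2\le2\norm{p_1-\bar x}^2+2\norm{\bar x}^2$, this yields $V_1\le\norm{\bar x}^2/\tau+\norm{\bar y}^2/(2\sigma)$.

For $n\ge2$, \eqref{eq:model} gives $\psi_n(q_{n-1})\le\Phi_{n-1}-\frac3{2\tau}\norm{d_n}^2$. Since $t_n^2/3\le t_n^2-t_n\le t_{n-1}^2$ and $\Phi_{n-1}\ge0$, we conclude that $V_n\le V_{n-1}$. Hence $\Phi_n\le V_1/t_n^2$.
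\end{proof}

\section{Conclusions and future work}

For inclusions with one strongly monotone operator, we have determined the best worst-case error that the architecture of \cite{banert} can reach, including the leading constant. Memory beyond three primal and three dual variables does not improve this constant. Additional step sizes improve the order: with training for a fixed number of iterations, a second pair already reduces the loss from $\log n$ to $\log\log n$.

Several questions remain open:
\begin{itemize}
\item Theorem~\ref{thm:exact} is exact when the dual step sizes are free. Is there an equally simple formula for finite $n$ when both sequences are prescribed?
\item What replaces \eqref{eq:recursion} for subdifferentials? By Theorem~\ref{thm:convex}, the answer can be of a different order.
\item Our hard problems contain a large skew part. How does the barrier weaken when the distance of $A$ and $B$ from subdifferentials is bounded?
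\end{itemize}

\begin{thebibliography}{99}

\bibitem{banert} S.~Banert, A.~Ringh, J.~Adler, J.~Karlsson and O.~\"Oktem. Data-driven nonsmooth optimization. \emph{SIAM J. Optim.} 30 (2020). Numbering refers to arXiv:1808.00946.

\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. 2nd ed. Springer, 2017.

\bibitem{bt} A.~Beck and M.~Teboulle. A fast dual proximal gradient algorithm for convex minimization and applications. \emph{Oper. Res. Lett.} 42 (2014).

\bibitem{bot} R.~I. Bo\c t, E.~R. Csetnek, A.~Heinrich and C.~Hendrich. On the convergence rate improvement of a primal-dual splitting algorithm for solving monotone inclusion problems. \emph{Math. Program.} 150 (2015). See also arXiv:1303.2875.

\bibitem{bredies} K.~Bredies and H.~Sun. Accelerated Douglas--Rachford methods for the solution of convex-concave saddle-point problems. arXiv:1604.06282, 2016.

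\bibitem{cp} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision} 40 (2011).

\bibitem{chari} G.~M. Chari, U.~Jang, E.~K. Ryu and B.~A\c c\i kme\c se. Optimal acceleration for proximal minimization of the sum of convex and strongly convex functions. Preprint, 2026. Cited from memory and not used in any proof.

\bibitem{dy} D.~Davis and W.~Yin. Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions. \emph{Math. Oper. Res.} 42 (2017).

\bibitem{dy3} D.~Davis and W.~Yin. A three-operator splitting scheme and its optimization applications. \emph{Set-Valued Var. Anal.} 25 (2017).

\bibitem{jang} U.~Jang, S.~Das Gupta and E.~K. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

\bibitem{monteiro} R.~D.~C. Monteiro and C.-K. Sim. Complexity of the relaxed Peaceman--Rachford splitting method for the sum of two maximal strongly monotone operators. arXiv:1611.03567, 2016.

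\bibitem{nemirovsky} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8 (1992).

\bibitem{nikolski} N.~K. Nikol'ski\u\i. \emph{Treatise on the Shift Operator}. Springer, 1986.

\bibitem{ov} D.~O'Connor and L.~Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting. \emph{Math. Program.} 179 (2020).

\bibitem{ouyang} Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.} 185 (2021).

\bibitem{park} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{Proceedings of the 39th International Conference on Machine Learning}, 2022.

\bibitem{woodworth} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems} 29, 2016.

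\end{thebibliography}
\end{document}
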